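# A Cycling Theorem for the Ballseptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite sample the weights of the Perceptron stay bounded, whether or not the sample is separable. We ask whether this is true of the Ballseptron, which also updates on the worst point of a ball of radius $r$ around an example. We show that it is true for every $r$ outside an explicit finite set of critical radii, with a bound inversely proportional to the distance from this set. At a nondegenerate critical radius it is false: in $T$ rounds the weights can grow like $T^{1/3}$, though no faster. As a consequence, on a separable sample the number of mistakes stays bounded even when $r$ slightly exceeds the margin, unless the norm of some instance equals the margin. We extend the cycling theorem to multiclass problems and to adversarial training in an arbitrary norm.

## 1 Introduction

Two classical theorems describe the Perceptron [10] on a fixed training set. Absorb the labels into the instances, writing $z=yx$, and let $S\subset\mathbb R^n$ be the resulting finite set of nonzero vectors, scaled so that $\max_{z\in S}\|z\|=1$. The elements of $S$ are presented in an arbitrary order, with repetitions. The Perceptron starts from $w_0=0$ and adds $z$ to $w$ whenever $w\cdot z\le0$. If $S$ is separable with margin $\gamma$, the convergence theorem [9] limits the number of mistakes to $1/\gamma^2$. For any $S$, the *cycling theorem* [5, 8, 3] gives

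$$\|w_t\|\le C(S)\qquad\text{for all }t. \tag{1}$$

The second theorem is the basic stability guarantee for inseparable data. It also shows that the average update vanishes at rate $1/t$, which is the principle behind herding [6].

Shalev-Shwartz and Singer [11] introduced the Ballseptron, which surrounds each example with a ball of radius $r$. When the center is classified correctly but part of the ball is not, the algorithm updates on the worst point of the ball. In current terminology this is adversarial training. They extended the convergence theorem to $r<(\sqrt2-1)\gamma$. They also gave a one-point sample on which a radius above $\gamma$ causes a linear number of mistakes.

We ask what becomes of the other theorem: *for which radii does the Ballseptron satisfy Eq. (1)?* The classical result does not apply, since the updates now range over a continuum. Indeed, a Perceptron that is fed arbitrary misclassified points of two balls can diverge for every $r\in(0,1)$ (Sec. 5).

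The answer is that Eq. (1) holds for all but finitely many radii, and can fail at these. For instance, let $S$ consist of two unit vectors at an angle of $120^\circ$. The weights are then bounded for every $r\in[0,1)$ except $r=1/2$ and $r=\sqrt3/2$, where their worst-case norm is $\Theta(T^{1/3})$. The same analysis shows that the one-point sample of [11] is exceptional. On any separable sample with no instance of norm $\gamma$, the number of mistakes stays bounded on an interval of radii that extends beyond $\gamma$.

The closest earlier work falls into two groups. Amaldi and Hauser [1] generalized Eq. (1) for systems of linear inequalities and bounded its constant. Bauschke and Tung [2] recently asked what survives of it for convex inequalities without strict feasibility, and our results address this question for robust linear inequalities. In the second group, Charles et al. [4] bound the number of updates of a close variant of the Ballseptron by $((1+r)/(\gamma-r))^2$, and Li et al. [7] study adversarial training by gradient descent. Both concern separable data and $r<\gamma$. Outside that range we know of no earlier bound on the Ballseptron's weights better than the immediate $O(\sqrt T)$. Our proofs borrow the use of climbing trajectories and induction on the dimension from [8, 3], and the comparison of linear with square-root growth from [9].

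Sec. 2 defines the critical radii. Sec. 3 proves the cycling theorem, the matching lower bound and the mistake bound. Sec. 4 treats multiclass problems and general norms. Sec. 5 gives examples, and Sec. 6 lists open questions.

## 2 The Ballseptron and its critical radii

Until Sec. 4 we take $r\in[0,1]$, since a larger ball always contains the origin. Write $\bar w=w/\|w\|$. On receiving $z$, the Ballseptron replaces $w$ by $w+g$, where

- $g=z$ if $w\cdot z\le0$ (a *mistake*);
- $g=z-r\bar w$ if $0<w\cdot z\le r\|w\|$ (a *margin error*).

Otherwise it makes no update. The product $w\cdot g$ equals $w\cdot z$ in the first case and $w\cdot z-r\|w\|$ in the second. In both cases

$$\|w+g\|^2\le\|w\|^2+2\,w\cdot g+4\le\|w\|^2+4. \tag{2}$$

Let $W(r,T)$ be the largest norm reached within $T\ge1$ rounds, over all sequences from $S$, and let $W(r)=\sup_TW(r,T)$. Note that $W(r,T)\ge1$.

For $A,B\subseteq S$ with $A\neq\emptyset$, let $q(A,B)$ be the point of least norm in $\operatorname{conv}A+\operatorname{cone}B$. Its optimality conditions are

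$$q\cdot z\ge\|q\|^2\quad(z\in A),\qquad q\cdot b\ge0\quad(b\in B), \tag{3}$$

with equality for every vector that has a positive coefficient in a representation of $q$. We call the nonzero points $q(A,B)$ *critical points*. Their norms are the *critical radii*, which form a finite set $\Sigma\subset(0,1]$. Taking $B=\emptyset$ gives the margins of the separable subsets of $S$. The other critical radii arise from mixing margin errors on $A$ with mistakes on $B$.

An informal calculation shows why these radii matter. Let $q=\rho u$ with $\|u\|=1$, and write $w=au+v$ with $v\perp u$. A margin error on an example with $u\cdot z=\rho$ changes $a$ by about $(\rho-r)+r\|v\|^2/(2a^2)$. The examples that represent $q$ can keep $v$ oscillating. At $r=\rho$ only the second term remains, and $a^3$ grows linearly.

This mechanism can fail if the examples return $v$ exactly to zero. We therefore call a critical point $q$ *regular* if it is not of the form $z+b_1+\dots+b_l$ with $l\ge0$, $z,b_j\in S$ and $b_j\cdot q=0$. If $q\notin S$ is not regular, then $b_1\cdot(z+b_1+\dots+b_l)=0$. This is one of countably many nontrivial polynomial equations in the examples. Hence, for almost every sample, all critical points outside $S$ are regular.

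## 3 Analysis

All constants in this section may depend on $S$, but not on $r$, $T$ or the order of the examples.

A *climb* is a segment $w_0,\dots,w_l$ of a trajectory, reindexed from zero, in which $\|w_t\|\ge\|w_0\|$ for all $t$. Its *base* is $\|w_0\|$ and its *gain* is $\|w_l\|^2-\|w_0\|^2$.

A growing trajectory can be cut into climbs as follows. Suppose that the squared norm rises by at most $c$ per step, starts at or below $X$, and eventually exceeds $X+J(G+c)$. Stop when this first happens, and cut at the last visits to the sets $\{\|w\|^2\le X+j(G+c)\}$ for $j=0,\dots,J$. This gives $J$ consecutive climbs, each with gain at least $G$ and squared base above $X-c$. Their union is also a climb, on which $\|w\|^2\le X+J(G+c)$.

In particular, if a family of such trajectories satisfies no uniform bound $\|w_t\|^2\le\|w_0\|^2+M$, then it contains climbs whose bases and gains both tend to infinity. When we argue about a sequence of climbs we suppress its index. Limits and boundedness refer to that index, and assertions are meant for all sufficiently late members of the sequence.

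We first need a version of the classical theorem that allows shrinking.

**Lemma 1.** *Let $P$ be a finite subset of a Euclidean space $V$ and let $K\ge0$. There is a constant $M$ such that every sequence*

$$v_{t+1}=\lambda_tv_t+p_t,\qquad\lambda_t\in[0,1],\quad p_t\in P,\quad v_t\cdot p_t\le K,$$

*satisfies $\|v_t\|^2\le\|v_0\|^2+M$.*

*Proof.* We use induction on $\dim V$, the case of dimension zero being trivial. The squared norm rises by a bounded amount per step. If the claim fails, there are thus climbs whose bases $N$ and gains tend to infinity. Pass to a subsequence on which each $v_0\cdot p$ is bounded or tends to $\pm\infty$. Let $P'$ consist of the vectors for which it is bounded, and let $L=\operatorname{span}P'$. Decompose $v=v^L+v^\perp$. Then $v_0^L$ is bounded, so $L\ne V$.

Consider a climb up to its first step outside $P'$. There $v_t^L$ is a sequence of the same kind in $L$, so by induction $\|v_t^L\|^2\le M'$ for a constant $M'$. The component $v_t^\perp$ only shrinks toward zero. Hence $\|v_t\|^2\le N^2+M'$, and since $\|v_t\|\ge N$,

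$$\|v_t^\perp-v_0^\perp\|^2\le\|v_0^\perp\|^2-\|v_t^\perp\|^2\le M'.$$

Thus $v_t-v_0$ is bounded.

As the gain is unbounded, a step with $p\notin P'$ must occur. At the first such step $v_t\cdot p$ is at most $K$ and is within a constant of $v_0\cdot p$, so it tends to $-\infty$. By convexity in $\lambda_t$,

$$\|v_{t+1}\|^2\le\max\{0,\;N^2+M'+2v_t\cdot p\}+\|p\|^2<N^2 .$$

This contradicts the definition of a climb. □

The next lemma is the core of the analysis. It says that a long weight vector can grow only when its hyperplane is almost tangent to the ball of radius $r$ around a critical point, and it limits the speed of that growth.

**Lemma 2.** *For every $\rho\in[0,1]$ there is $C_0\ge1$ with the following property. Let $\delta=\rho-r$ satisfy $|\delta|\le1/C_0$. Suppose that a climb of the Ballseptron has base $N\ge C_0$, gain at least $C_0$, and $\tilde\varepsilon$ margin errors. Then $\rho\in\Sigma$, and*

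*(a) $|q\cdot w_0-rN|\le C_0$ for some critical point $q$ of norm $\rho$;*

*(b) $\tilde\varepsilon\,(\delta N+C_0/N)\ge1/C_0$.*

*Proof.* Otherwise there is a counterexample for each $C_0=1,2,\dots$. Along this sequence $r\to\rho$, while the base and the gain tend to infinity. It suffices to prove the conclusion, with a fixed constant, along a subsequence.

Pass to a subsequence on which $w_0/N\to u$ and on which each of the quantities $w_0\cdot z-rN$ and $w_0\cdot z$, for $z\in S$, is bounded or tends to $\pm\infty$. Let $A$ be the set of $z$ for which the first is bounded, and $B$ the set for which the second is bounded. Let $K$ bound the absolute values of the bounded quantities.

Fix a constant $G$, to be chosen later, and put $\Delta_t=w_t-w_0$. Let $\tau$ be the first time at which

$$\max\{\|\Delta_t\|^2,\;\|w_t\|^2-N^2\}\ge G. \tag{4}$$

Before time $\tau$, the quantities $w_t\cdot z-r\|w_t\|$ and $w_t\cdot z$ are within $2\sqrt G$ of their initial values. If one of them tends to $+\infty$, the corresponding update is not triggered. If it tends to $-\infty$, then by Eq. (2) that update would take the norm below $N$. So before $\tau$ all margin errors are on $A$ and all mistakes are on $B$. Let $m$ be the number of margin errors before $\tau$.

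If $A\ne\emptyset$, let $q=q(A,B)$. Then $q\cdot w_0-rN$ is a fixed linear combination of bounded quantities, so it is bounded. Dividing by $N$ gives $q\cdot u=\rho$, and hence $\|q\|\ge\rho$.

*Case 1: $A=\emptyset$ or $\|q\|>\rho$.* Each update $g$ before $\tau$ has $w_t\cdot g\le0$ and $w_0\cdot g\ge-K$, so $\Delta_t\cdot g\le K$. A margin error therefore raises each of $\|\Delta_t\|^2$ and $\|w_t\|^2$ by at most $2K+4$. By Lemma 1, an entire run of consecutive mistakes raises each of them by at most a constant $M$. At time $\tau$ the left side of Eq. (4) is thus at most $(m+1)(M+2K+4)$.

If $A=\emptyset$ then $m=0$. Otherwise Eq. (3) gives

$$\|\Delta_\tau\|\ge\Delta_\tau\cdot q/\|q\|\ge m(\|q\|-r)\ge m(\|q\|-\rho)/2 .$$

Comparing the two estimates bounds $m$ independently of $G$. For large $G$ this contradicts Eq. (4), so Case 1 cannot occur.

*Case 2: $\|q\|=\rho$.* Now $q=\rho u$. Also $u\cdot z=\rho$ on $A$ and $u\cdot b=0$ on $B$. So the set $P=\{z-q:z\in A\}\cup B$ spans a subspace $L$ orthogonal to $u$. Decompose

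$$w=au+v+s,\qquad v\in L,\quad s\perp L,\quad s\perp u,$$

and let $\sigma(w)=q\cdot w-r\|w\|$. For $z\in A$ and $b\in B$ we have

$$w\cdot z-r\|w\|=v\cdot(z-q)+\sigma(w),\qquad w\cdot b=v\cdot b. \tag{5}$$

Since $\sigma(w_0)$ is bounded, so is $v_0$. A mistake adds $b$ to $v$. A margin error, with $\lambda=1-r/\|w\|$, gives

$$a'=\lambda a+\rho,\qquad v'=\lambda v+(z-q),\qquad s'=\lambda s.$$

Up to and including time $\tau$, the climb stays in the ball of radius $\sqrt G+2$ around $w_0$. On this ball $\bar w\to u$ uniformly. The gradients of $\sigma(w)$ and of $\|w\|-a$ therefore tend to zero, and both functions vary by $o(1)$. In particular $|\sigma(w_t)|\le|\sigma(w_0)|+1$. By Eq. (5) and Lemma 1, $\|v_t\|^2\le M$ for $t\le\tau$, where $M$ does not depend on $G$. We choose $G=8M+6$.

Consider the potential $\Phi=a^2+\frac34\|s\|^2$, which mistakes leave unchanged. At a margin error,

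$$a'-a=\delta+\frac{r(\|v\|^2+\|s\|^2)}{\|w\|(\|w\|+a)} .$$

Each of $a$, $a'$ and $\|w\|$ is $(1+o(1))N$. Hence

$$a'^2-a^2=(2+o(1))\,\delta N+(1+o(1))\,\frac{r(\|v\|^2+\|s\|^2)}N,\qquad \|s'\|^2-\|s\|^2=-(2+o(1))\,\frac{r\|s\|^2}N .$$

The total contribution of $\|s\|^2$ to the change in $\Phi$ is nonpositive. Taking $\chi=3$ if $\delta\ge0$ and $\chi=1$ if $\delta<0$, we obtain

$$\Phi_\tau-\Phi_0\le m\,(\chi\delta N+2rM/N). \tag{6}$$

We claim that $\Phi_\tau-\Phi_0>1$. Suppose not, and consider the identity

$$\|w_\tau\|^2-N^2=(\Phi_\tau-\Phi_0)+(\|v_\tau\|^2-\|v_0\|^2)-\tfrac14(\|s_0\|^2-\|s_\tau\|^2).$$

The left side is then at most $1+M$. It is also nonnegative, so

$$\|s_\tau-s_0\|^2\le\|s_0\|^2-\|s_\tau\|^2\le4(1+M).$$

Moreover $\|v_\tau-v_0\|^2\le4M$. Finally $a_\tau-a_0=o(1)$, because both $\|w\|$ and $\|w\|-a$ changed by $o(1)$. Altogether $\|\Delta_\tau\|^2\le8M+5$, which contradicts Eq. (4) and proves the claim.

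The right side of Eq. (6) therefore exceeds 1. This is impossible when $\rho=0$, since then $\delta=-r$. So $q$ is a critical point, and (a) holds because $\sigma(w_0)$ is bounded. For either sign of $\delta$ we also get $m(\delta N+2M/N)>1/3$, which gives (b). □

We can now prove the cycling theorem.

**Theorem 1.** *There is a constant $C$ such that for all $r\in[0,1]\setminus\Sigma$,*

$$W(r)\le\frac{C}{\operatorname{dist}(r,\Sigma)} .$$

*More precisely, if $\rho\in\Sigma$ and $\eta=|r-\rho|$ is sufficiently small, then for all $T\geq 1$,*

$$W(r,T)\le\begin{cases}C\min\{T^{1/3},\ \eta^{-1/2}\}&\text{if } r\ge\rho,\\[2pt] C\min\{T^{1/3}+\eta T,\ \eta^{-1}\}&\text{if } r<\rho.\end{cases}$$

*Proof.* By compactness of $[0,1]$ it suffices to work in a neighborhood of each $\rho$. If $\rho\notin\Sigma$, Lemma 2 excludes climbs of large base and gain, so $W(r)$ is uniformly bounded near $\rho$. Let $\rho\in\Sigma$, and put $\delta=\rho-r$ and $\delta^+=\max\{\delta,0\}$.

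Suppose that a large norm $W$ is reached within $T$ rounds. Cutting with $X=W^2/2$ and $G=C_0$ gives $\Omega(W^2)$ disjoint climbs with bases in $[W/2,W]$. If $\delta<0$, part (b) of Lemma 2 forces $|\delta|W^2/4<C_0$, so $W=O(\eta^{-1/2})$. For either sign of $\delta$, summing (b) over the climbs gives

$$T\,(\delta^+W+2C_0/W)=\Omega(W^2).$$

Hence $W=O(T^{1/3}+\delta^+T)$.

It remains to show that $W(r)=O(1/\delta)$ for small $\delta>0$. Suppose that the norm exceeds $2H/\delta$, where $H$ is a large constant. Cut with

$$X=(H/\delta)^2,\qquad G=C_0,\qquad J=\lceil(2C_0+2)/(\rho\delta)\rceil+1 .$$

We get a climb of base $N\ge H/(2\delta)$ made of $J$ pieces, and Lemma 2 applies to each piece. Throughout this climb

$$\|w_t\|^2-N^2=O(1/\delta)=O(N/H),$$

and in particular $\|w_t\|\le N+1$. Let $q=\rho u$ be the critical point that (a) provides for the first piece.

We claim that every margin error in the climb has $u\cdot z\ge\rho$ and every mistake has $u\cdot z\ge0$. Assume this before time $t$, and let $m_t$ count the margin errors so far. Each of them raised $u\cdot w$ by at least $\delta$, and no mistake lowered it. Therefore

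$$q\cdot w_t-r\|w_t\|\ge-C_0-1+\rho\delta m_t. \tag{7}$$

For small $\delta$ and large $H$, this makes $\bar w_t$ as close to $u$ as we wish. Since $S$ is finite, an update that violates the claim would then have $w_t\cdot g\le-cN$, for a constant $c>0$ independent of $H$. By Eq. (2) it would take the norm below $N$. This proves the claim, so Eq. (7) holds throughout the climb.

Now let $t$ be the start of the last piece. Part (a) holds there for some critical point $q'$, which forces $\bar w_t$ to be close to $q'/\rho$. There are finitely many critical points, so $q'=q$, and the left side of Eq. (7) is at most $C_0$. On the other hand, (b) shows that each piece contains a margin error. Thus $m_t\ge J-1$, and the right side exceeds $C_0$. This is a contradiction. □

We next show that the exceptional radii are real. The following lemma quantifies the drift described in Sec. 2. In it, $\theta$ denotes the angle between $w$ and $u$, with $\theta=0$ when $w=0$.

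**Lemma 3.** *Let $q=\rho u$ with $\|u\|=1$ and $0<\rho\le1$, and let $\eta=|r-\rho|$. An update at $w$ on an example with $u\cdot z\ge\rho$ changes $u\cdot w$ by at least*

$$(u\cdot z-\rho)+\tfrac\rho2\sin^2\theta-\eta. \tag{8}$$

*Suppose that it is followed by zero or more mistakes on vectors orthogonal to $u$, with sum $b$, and then by a second such update at $w'$. Assume that $\|z+b-q\|\ge d$ and $\|w\|,\|w'\|\le W$, where $0<d\le1\le W$. Then the total change in $u\cdot w$ is at least $\rho d^2/(32W^2)-2\eta$.*

*Proof.* Let $\kappa=u\cdot z-\rho$. A mistake changes $u\cdot w$ by $\kappa+\rho$, and a margin error changes it by $\kappa+\rho-r\cos\theta$. Since $1-\cos\theta\ge\frac12\sin^2\theta$, both are at least the quantity in Eq. (8).

Let $v,v'$ be the components of $w,w'$ orthogonal to $u$, and let $\theta'$ be the angle of $w'$. Then $z+b-q=\kappa u+v'-v$, with an extra term $rv/\|w\|$ if the first update is a margin error. Hence $d\le\kappa+W\sin\theta'+2W\sin\theta$. One of $\kappa$, $\sin\theta$ and $\sin\theta'$ is therefore at least $d/(4W)$. Adding Eq. (8) for the two updates completes the proof. □

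**Theorem 2.** *Let $\rho$ be the norm of a regular critical point. There is $c>0$ such that for all $r=\rho+\eta\in[\rho,1]$ and all $T\ge1$,*

$$W(r,T)\ge c\,\min\{T^{1/3},\ \eta^{-1/2}\}.$$

*Proof.* Write the critical point as

$$q=\rho u=\sum_{z\in A}\alpha_zz+\sum_{b\in B}\beta_bb,$$

with positive coefficients and $\sum_z\alpha_z=1$. By Carathéodory's theorem we may take $B$ linearly independent. The equality case of Eq. (3) gives $u\cdot z=\rho$ on $A$ and $u\cdot b=0$ on $B$.

Let $v$ be the component of $w$ orthogonal to $u$, and choose the examples as follows. If some $b\in B$ has $w\cdot b\le0$, present it. Otherwise $\sum_z\alpha_z\,v\cdot z=-\sum_b\beta_b\,v\cdot b\le0$, and we present some $z\in A$ with $v\cdot z\le0$. This $z$ triggers an update, because $w\cdot z\le\rho\,u\cdot w\le r\|w\|$.

Every round maps $v$ to $\lambda v+p$, where $p\in\{z-q:z\in A\}\cup B$ satisfies $v\cdot p\le0$, and $\lambda$ is $1$ or $1-r/\|w\|$. If $\lambda<0$, the new $v$ has norm at most 2. Applying Lemma 1 between such rounds bounds $v$ independently of $r$ and $T$. As $B$ is linearly independent, the number of consecutive rounds on $B$ is then at most a constant $l$.

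By regularity there is $d\in(0,1]$ such that $\|z+b-q\|\ge d$ whenever $z\in A$ and $b$ is a sum of at most $l$ elements of $B$. Let $W=W(r,T)$ and $j=\lfloor T/(2l+2)\rfloor$. Group the first $2j$ rounds on $A$ into consecutive pairs. Lemma 3 gives

$$W\ge j\left(\frac{\rho d^2}{32W^2}-2\eta\right).$$

So either $\eta W^2\ge\rho d^2/128$ or $W^3\ge j\rho d^2/64$. Together with $W\ge1$, this proves the theorem. □

Thms. 1 and 2 determine $W(r,T)$ up to a constant factor at, and just above, the norm of every regular critical point. They also give the following dichotomy.

**Corollary 1.** *For almost every sample, and every $r\in[0,1]$ that is not the norm of an example, $W(r,T)$ is bounded if $r\notin\Sigma$ and is $\Theta(T^{1/3})$ if $r\in\Sigma$.*

We turn to prediction mistakes. The margin of a separable sample is itself a critical radius. There the growth of the weights is useful, since it makes each update small relative to the weight vector.

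**Theorem 3.** *Let $S$ be separable with maximal margin $\gamma$, attained by the unit vector $u$.*

*(i) Suppose that no example has norm $\gamma$. Then there are $C,\eta_0>0$ such that for every $r\le\gamma+\eta_0$, the Ballseptron makes at most $C$ mistakes on any sequence from $S$. Moreover, if $r=\gamma+\eta$ with $0\le\eta\le\eta_0$, then after $t\ge1$ updates the angle between $w$ and $u$ is at most $C(t^{-1/3}+\sqrt\eta)$.*

*(ii) Suppose that some example has norm $\gamma$. Then for every $r>\gamma$, some sequence causes $(1-\gamma/r)T+O(1)$ mistakes.*

*Proof.* The point of least norm in $\operatorname{conv}S$ is $q=\gamma u$, so an example has norm $\gamma$ exactly when it equals $q$.

For (ii), present $q$ repeatedly, as in [11]. Then $w=au$. A mistake adds $\gamma$ to $a$ when $a\le0$, and otherwise a margin error subtracts $r-\gamma$. Thus $a$ stays bounded, and the count follows.

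For (i), discard the rounds without an update. Write $w_t=a_tu+v_t$ with $v_t\perp u$, and let $\theta_t$ be the angle between $w_t$ and $u$. Let $J$ be a large even integer and put $\eta_0=1/J$. Since $\gamma<1$, we have $\gamma+\eta_0\le1$. If $r\le\gamma-\eta_0$, then $t\eta_0\le a_t\le2\sqrt t$ bounds the number of updates. We may therefore assume that $\eta=|r-\gamma|\le1/J$ and that at least $2J$ updates occur. Lemma 3 applies to any two consecutive updates, with $b=0$ and $d=\min\{1,\operatorname{dist}(q,S)\}$.

We first find a time at which $w$ is long and well aligned with $u$. By Thm. 1, the norms up to time $2J$ are at most $W=C_1J^{1/3}$, where $C_1\ge1$ does not depend on $J$. Lemma 3 then gives

$$a_t\ge\frac{J\gamma d^2}{64W^2}-2=\Omega(J^{1/3})\qquad(J\le t\le2J).$$

Summing Eq. (8) gives $\frac\gamma2\sum_{t<2J}\sin^2\theta_t\le W+2$. Hence some $t_0\in[J,2J)$ satisfies

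$$\|v_{t_0}\|^2\le W^2\cdot\frac{2(W+2)}{\gamma J}\le\frac{6C_1^3}{\gamma}.$$

Let $M$ be the bound on the norm that Lemma 1 gives for sequences starting within this bound, with $P=\{z-q:z\in S,\ u\cdot z=\gamma\}$ and $K=2$. This $M$ does not depend on $J$.

We now show by induction that $\|v_t\|\le M$ and $a_t\ge a_{t_0}-1$ for all $t\ge t_0$. Assume this up to time $t$. For large $J$, the direction $\bar w_t$ is so close to $u$ that $w_t\cdot z>0$ for every $z\in S$, and $w_t\cdot z>r\|w_t\|$ whenever $u\cdot z>\gamma$. The next update is thus a margin error on an example with $u\cdot z=\gamma$. For this example

$$v_t\cdot(z-q)\le r\|w_t\|-\gamma a_t\le\frac{M^2}{2a_t}+\max\{r-\gamma,0\}\,\|w_t\|\le2,$$

where the second summand is $O(\sqrt\eta)$ by Thm. 1. Lemma 1, applied from time $t_0$, gives $\|v_{t+1}\|\le M$.

Suppose that $a_{t+1}<a_{t_0}-1$. An update lowers $a$ by at most $\eta\le1/2$, so $t>t_0$ and $a_{t-1},a_t<a_{t_0}\le W$. For large $J$, Lemma 3 then gives

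$$a_{t+1}-a_{t-1}\ge\frac{\gamma d^2}{32(W+M)^2}-\frac2J>0,$$

which contradicts $a_{t-1}\ge a_{t_0}-1$. This completes the induction. In particular, there are at most $2J$ mistakes.

Finally, for $t\ge t_0$ both $\|w_t\|$ and $\|w_{t+1}\|$ are at most $2a_t$. So $a_{t+2}\ge a_t+c/a_t^2-2\eta$, with $c=\gamma d^2/128$. Put $\alpha=\sqrt{c/(4\eta)}$, which is infinite if $\eta=0$. If $a_t\le\alpha$, then $a_{t+2}^3\ge a_t^3+3c/2$. Otherwise $a_{t+2}\ge\alpha-2\eta\ge\alpha/2$. It follows that $a_t=\Omega(\min\{t^{1/3},\eta^{-1/2}\})$ for $t\ge t_0$. The angle bound follows from $\tan\theta_t\le M/a_t$, after enlarging $C$ to cover $t<t_0$. □

## 4 An Extension to Multiclass Problems and General Norms

The rates of Sec. 3 use the curvature of the Euclidean ball. The finiteness of the exceptional set does not, and we now prove it in a general setting.

Let $V$ be a finite-dimensional Euclidean space. For $i=1,\dots,m$, let $z_i\in V$, and let $U_i\subset V$ be a compact convex set with $0$ in its relative interior. We allow $U_i=\{0\}$. Define

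$$Z_i(r)=z_i+rU_i,\qquad h_i(w)=\max_{x\in U_i}(-w\cdot x),\qquad\varphi_i(w)=\min_{g\in Z_i(r)}w\cdot g=w\cdot z_i-r\,h_i(w).$$

A *step with tolerance $K$* replaces $w$ by $w+g$, where for some $i$

$$g\in Z_i(r),\qquad\varphi_i(w)\le K,\qquad w\cdot g\le\varphi_i(w)+K.$$

The multiclass Ballseptron of [11] takes such steps with $K=0$. To see this, stack its $k$ prototypes into a vector of $V=(\mathbb R^n)^k$. For an example $(x,y)$ and a label $j\ne y$, let $\Psi$ be the linear map that places its argument in block $y$ and the negative of its argument in block $j$. Include two members with center $\Psi(x)$. The first has $U_i=\{0\}$ and accounts for mistakes. The second has $U_i$ equal to the image of the unit ball under $\Psi$ and accounts for margin errors.

The unit ball of any other norm can be used in the same way. Stochastic subgradient descent on the adversarial hinge loss, with a constant step size $\alpha$, is also covered: divide the weights by $\alpha$ and take $K=1/\alpha$.

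**Theorem 4.** *There is a set of at most $3^m$ radii such that the following holds for every other $r\ge0$. For every $K\ge0$ there is a constant $M$ such that all sequences of steps with tolerance $K$ satisfy $\|w_t\|^2\le\|w_0\|^2+M$.*

*Proof.* For disjoint index sets $A\ne\emptyset$ and $B$, define

$$\mathcal C_B=\operatorname{cone}\{z_i:i\in B\}+\sum_{i\in B}\operatorname{span}U_i,\qquad D_{A,B}(r)=\operatorname{conv}\bigcup_{i\in A}Z_i(r)+\mathcal C_B .$$

The cone $\mathcal C_B$ is polyhedral, so $D_{A,B}(r)$ is closed and convex. The exceptional radii are the finite values among

$$\rho(A,B)=\inf\{r'\ge0:\ 0\in D_{A,B}(r')\}.$$

Fix any other $r$. Note that $r$ is not exceptional for any subfamily either.

We use induction on $\dim V$, the case of dimension zero being trivial. If the claim fails, there are climbs whose bases $N$ and gains tend to infinity. Pass to a subsequence on which each $\varphi_i(w_0)$ and each $h_i(w_0)$ is bounded or tends to $\pm\infty$. Among the indices with bounded $\varphi_i(w_0)$, let $A$ contain those with $h_i(w_0)\to\infty$, and let $B$ contain the rest.

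Define $\tau$ by Eq. (4) for a large constant $G$. The functions $\varphi_i$ are Lipschitz. So before $\tau$, an index with $\varphi_i(w_0)\to+\infty$ is not available, and an index with $\varphi_i(w_0)\to-\infty$ would take the norm below $N$. Only indices in $A\cup B$ are therefore used. Let $l$ be the number of steps on $A$ before $\tau$. The constants implied below do not depend on $G$.

Let $\Pi$ be the orthogonal projection onto $L=\operatorname{span}\mathcal C_B$. The value $h_i(w)$ is within constant factors of the norm of the projection of $w$ onto $\operatorname{span}U_i$. For $i\in B$, both $h_i(w_0)$ and $w_0\cdot z_i$ are bounded. Hence $\Pi w_0$ is bounded, and so $L\ne V$.

Put $e_t=w_t-w_0+\Pi w_0$, so that $\Pi e_t=\Pi w_t$. A run of steps on $B$ changes only this common projection, and acts on it by steps of the subfamily $B$ in the space $L$. By induction, the run raises each of $\|e_t\|^2$ and $\|w_t\|^2$ by $O(1)$. The same is true of a single step on $i\in A$, because $w_t\cdot g\le2K$ and

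$$e_t\cdot g\le2K-\varphi_i(w_0)+\Pi w_0\cdot g\le O(1).$$

Consequently, both $\|w_\tau-w_0\|^2$ and $\|w_\tau\|^2-N^2$ are $O(l+1)$.

It remains to bound $l$, and we may assume $A\ne\emptyset$. Let $0\le r'<r$. For $i\in A$ and $g\in Z_i(r')$,

$$w_0\cdot g\ge\varphi_i(w_0)+(r-r')\,h_i(w_0)\to\infty .$$

Thus $w_0\cdot x\to\infty$ for each fixed $x\in D_{A,B}(r')$, and this set does not contain $0$. It follows that $\rho(A,B)\ge r$. Since $r$ is not exceptional, the inequality is strict, and $0\notin D_{A,B}(r)$.

Let $q\neq0$ be the point of least norm in $D_{A,B}(r)$. Each step on $A$ raises $q\cdot w$ by at least $\|q\|^2$, and no step on $B$ lowers it. Hence

$$l\,\|q\|\le\|w_\tau-w_0\|=O(\sqrt{l+1}),$$

and $l=O(1)$. For large $G$ this contradicts Eq. (4). □

## 5 Examples

We begin with the sample from the introduction, two unit vectors $z,b$ with $z\cdot b=-1/2$. Besides $z$ and $b$, its critical points are $(z+b)/2$, $z+b/2$ and $b+z/2$, and these three are regular. Thus $\Sigma=\{1/2,\sqrt3/2,1\}$. The radius $\sqrt3/2$ is not the margin of any subset of the sample, so the cones in the definition of $\Sigma$ are needed.

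The number of exceptional radii can be exponential. Take $m$ orthogonal examples with $\|z_i\|^2=1/c_i$, where $c_i=2^{i-1}$. The point of least norm in the hull of a subset $A$ is $\sum_Ac_iz_i/\sum_Ac_i$. It has norm $(\sum_Ac_i)^{-1/2}$ and is regular when $|A|\ge2$. The weights are therefore unbounded at $2^m-m-1$ distinct radii.

The dependence on $\operatorname{dist}(r,\Sigma)$ in Thm. 1 cannot be improved. Let $S=\{(4/5,\pm3/5)\}$ and $r=4/5-\delta\in[1/4,4/5)$, and present the two examples alternately. Write $w=(a,\pm3\xi/5)$, with the sign of the latest example. After the first round $a=4/5$ and $\xi=1$. As long as $a\ge4/5$, $\xi\in[1/4,1]$ and $\delta a\le9/100$, the next round is a margin error. It raises $a$ by at least $\delta$ and replaces $\xi$ by $1-(1-\mu)\xi\le1$, where $\mu=r/\|w\|\in(0,1)$. By Eq. (2), consecutive values $\mu,\mu'$ satisfy $\mu\le3\mu'$. Two rounds thus take $\xi\ge1/4$ to

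$$\mu'+(1-\mu')(1-\mu)\xi\ \ge\ \mu'+\tfrac14(1-\mu-\mu')\ \ge\ \tfrac14 .$$

The first two values of $\xi$ are $1$ and $r$, so the updates continue until $a>9/(100\delta)$.

Finally, Thm. 4 needs the update to be close to the worst point of its set. Let $S=\{\pm z\}$ for a unit vector $z$ in the plane, let $r\in(0,1)$, and start from $w\perp z$ with $\|w\|>1/r$. At each step choose $z'\in S$ with $w\cdot z'\le0$, and add $g=z'-(\bar w\cdot z')\bar w$. The inequality $|w\cdot z|\le1$ is preserved. So $g$ lies in the ball of radius $r$ around $z'$, with $w\cdot g=0$ and $\|g\|^2\ge1-r^2$. This is a legal run of the Perceptron on the union of the two balls, and its norm grows like $\sqrt T$ for every such $r$.

## 6 Discussion and future work

The cycling theorem survives the passage from points to balls, in any norm and for any number of classes, outside a finite set of radii. For the binary Ballseptron this set is explicit, and the growth at its regular members has exponent exactly $1/3$. The same growth lets the algorithm stop making mistakes at radii for which the balls cannot be separated.

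Three questions remain open. First, our constants, including the width $\eta_0$ in Thm. 3, depend on the sample and come from compactness arguments. Explicit bounds in the spirit of [1] would show how far beyond the margin the radius can be set in practice. Second, at a critical radius with no regular critical point we prove only the upper bound $O(T^{1/3})$. The weights can be bounded there, as they are for a single example of norm $r$, and we have not classified these cases. Third, we have not determined the growth rate of the multiclass algorithm at its exceptional radii, where growth in one pair of prototypes may feed growth in another.
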